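# Subexponential Computation of Conditional Distributions and Its Application to Optimal Equalization of Every Linear Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The optimal equalizer is a conditional distribution, and the known ways of computing it have cost exponential in the channel memory or in the decision delay. We show that exponential cost can be avoided. For every linear channel with equiprobable finite-alphabet inputs and Gaussian noise, at every signal-to-noise ratio, the posterior of $n$ symbols given their $n$ outputs and the initial state can be sampled to expected total variation error $\epsilon$ with $\exp(C[n\ln(n/\epsilon)]^{3/4})$ evaluations of the channel density. The constant depends only on the alphabet size. For memory $L$ and any fixed accuracy, the optimal partial likelihood and the information rate are therefore obtained with $\exp(O([L\ln L]^{3/4}))$ operations. So is the maximum a posteriori error rate, given an arbitrarily small training overhead. The proof uses only time invariance and concentration of the log likelihood, and it also covers nonlinear channels of bounded gain and convolutional codes. Among algorithms that rely on these two properties alone, the exponent $3/4$ is optimal.**

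## I. Introduction

Adalı, Liu, and Sönmez [2] formulated equalization as learning the conditional distribution of a symbol given the earlier symbols and the channel output. They showed that maximizing the partial likelihood (PL) minimizes the accumulated relative entropy (ARE) to the true distribution. Their theory assumes that the model can represent this distribution. It leaves open the question that motivates neural equalizers: how much computation must a model perform to be close to optimal?

For an alphabet of size $M$, the Bayesian decision feedback equalizer on a window of $n$ outputs sums $M^n$ terms [9]. Trellis methods for a channel of memory $L$ use $M^L$ states [1], [6], [13], as does the standard computation of information rates [4]. Reduced searches [3], [27], neural detectors [12], [23], and bounds on the rate [7] are cheaper, but are not known to be nearly optimal on every channel. Guarantees for message passing concern random, delocalized, or spatially coupled matrices [10], [17], [25]. Guarantees for local algorithms concern amenable interaction graphs [11]. To our knowledge, no method that is nearly optimal on all linear channels has had cost subexponential in $\min(L,n)$. The familiar hardness results [5], [26] concern worst-case instances and do not exclude such a method.

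We give one. It applies to any time-invariant channel whose log likelihood over $n$ steps stays within $\Delta$ of its mean, and it costs $\exp(O(\sqrt{n\Delta}))$. We also prove a matching black-box lower bound for $\Delta$ of order $\sqrt n$. We then show that every linear channel has $\Delta$ of order $\sqrt n$, up to logarithms, uniformly in the taps and the signal-to-noise ratio (SNR).

The components of the algorithm have precedents. It combines lookahead sampling [18], nested likelihood estimation [21], and successive elimination of candidates [3], [15]. Its sample sizes follow the principle that importance sampling costs the exponential of a relative entropy [8], and it passes from counting to sampling as in [14]. That translation invariance and a known boundary can make inference easier is familiar from threshold saturation [16]. The new point is that time invariance makes the costs of the nested estimates telescope, whatever the structure of the channel.

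Section II describes the algorithm and states the general upper and lower bounds. Section III applies them to equalization, and Section IV discusses their limits. The longer proofs are in the appendices.

## II. Conditional Distributions of Time-Invariant Channels

### A. Problem Formulation

Let the symbols $x_k$, $k\in\mathbb Z$, be independent and uniform on an alphabet $\mathcal S$ of size $M\ge2$. Let $u=\{u_k\}$ be a stationary covariate sequence, possibly constant, that is independent of the symbols and known to the receiver. Given both sequences, the outputs $y_k$ are independent with densities

$$W(y_k\,|\,x_k,\ldots,x_{k-L},u_k),$$

where $W$ does not depend on $k$. One evaluation of $W$ is a *channel call*. Elementary real operations and random draws have unit cost. Constants $C$ depend only on $M$ unless stated otherwise.

The receiver knows

$$\mathcal F_n=\sigma\{x_{\le0},\ y_1,\ldots,y_n,\ u\}.$$

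The probability mass function (pmf) $p(x_1|\mathcal F_n)$ is a factor of the PL of [2], with decision delay $n-1$. Factors of this type also give the joint posterior:

$$p(x_1,\ldots,x_n|\mathcal F_n)=\prod_{k=1}^n p(x_k\,|\,x_{<k},y_k,\ldots,y_n,u).\tag{1}$$

For $s\le t$, define

$$\Lambda_{s,t}=\prod_{k=s+1}^tW(y_k|x_k,\ldots,x_{k-L},u_k),\qquad Z_{s,t}=M^{-(t-s)}\sum_{x_{s+1},\ldots,x_t}\Lambda_{s,t}.\tag{2}$$

Thus $Z_{s,t}$ is the density of $y_{s+1},\ldots,y_t$ given $x_{\le s}$ and $u$.

*Definition 1:* A number $\Delta$ is an $(n,\eta)$-*spread* of the channel if, for every $1\le t\le n$, each of $\ln\Lambda_{0,t}$ and $\ln Z_{0,t}$ is integrable and differs from its mean by more than $\Delta$ with probability at most $\eta$.

### B. Information-Theoretic View and the Sieve Algorithm

Consider $K$ consecutive blocks of $b$ symbols, with inputs $X_1,\ldots,X_K$ and outputs $Y_1,\ldots,Y_K$. Let $v$ be a hypothetical symbol sequence through block $i$, including the symbols before block 1. Write $Q_{ij}(v)$ for the density of $Y_{i+1},\ldots,Y_j$ given $v$ and $u$. Write $w(v,\xi)$ for the density of $Y_{i+1}$ when $v$ is followed by the block $\xi$. Then $Q_{ii}=1$ and

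$$Q_{ij}(v)=M^{-b}\sum_{\xi\in\mathcal S^b}w(v,\xi)\,Q_{i+1,j}(v\xi).\tag{3}$$

Evaluate these quantities at the transmitted symbols, and put $a_r=-E\ln Q_{i,i+r}$ and $\lambda=-E\ln w$. By stationarity, neither depends on $i$. Hence

$$J_r:=a_r-a_{r-1}-\lambda=I(X_1;Y_1,\ldots,Y_r\,|\,\text{earlier symbols},u).\tag{4}$$

In particular, $0\le J_1\le\cdots\le J_K\le b\ln M$.

The idea is as follows. Estimating (3) over $\ell$ blocks takes about $e^{J_\ell}$ random candidates $\xi$. Only a fraction of about $e^{-J_r}$ of them remain plausible after $r$ output blocks. Testing one of these against the next output block is a problem of the same kind over $r$ blocks, and it takes about $e^{J_r}$ candidates of its own. The last two factors cancel.

Fix $B\ge1$. A *schedule* is a sequence of integers $0\le j_1\le\cdots\le j_K\le\lceil b\ln M\rceil$. Given a schedule, define the following procedure.

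**Procedure** $\mathrm{Sieve}(v,\ell)$:

1) If $\ell=0$, return 1.
2) Draw $N_\ell=\lceil Be^{j_\ell}\rceil$ independent uniform candidates $\xi\in\mathcal S^b$, and compute $w(v,\xi)$ for each.
3) For $r=1,\ldots,\ell$, give each remaining candidate the score $s_r=w(v,\xi)\,\mathrm{Sieve}(v\xi,r-1)$, using fresh randomness. If $r<\ell$, retain the $\lfloor N_\ell Be^{-j_r}\rfloor$ candidates with the highest scores, or all of them if there are fewer.
4) Return the sum of the final scores $s_\ell$, divided by $N_\ell$.

The largest number $T_\ell$ of evaluations of $w$ in such a call satisfies

$$T_\ell\le N_\ell+\sum_{r=1}^{\ell-1}N_\ell Be^{-j_r}T_r .$$

With $t_\ell=e^{-j_\ell}T_\ell$, this gives $t_\ell\le2B^2(1+\sum_{r<\ell}t_r)$. Therefore, for every schedule and all data,

$$T_K\le eM^b(1+2B^2)^K.\tag{5}$$

The factor $M^b$ occurs only once, although the recursion has depth $K$. We will show that $\ln B=O(\Delta)$ suffices for accuracy. The choice $b\approx\sqrt{n\Delta}$ then balances the two factors in (5).

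### C. Upper and Lower Bounds

Let $d_{\rm TV}$ denote total variation distance. Expectations are over the symbols, covariates, outputs, and randomness of the algorithm.

*Theorem 1:* Let $n\ge1$, $0<\epsilon<1$, and $\eta=\epsilon^2/(36Mn^4)$. Suppose $\Delta\ge\ln(1/\eta)$ is an $(n,\eta)$-spread. There is a randomized algorithm that, given $n,\epsilon,\Delta$ and the data $\mathcal F_n$, always stops within

$$\exp\big(C\sqrt{n\Delta}\big)$$

channel calls and operations, and returns

1) a number $\hat Z$ with $E|\hat Z/Z_{0,n}-1|\le\epsilon$;
2) a pmf $\hat p$ with $E\,d_{\rm TV}(\hat p,\ p(x_1|\mathcal F_n))\le\epsilon$;
3) a sequence in $\mathcal S^n$ whose conditional law $\hat P$ given the data satisfies $E\,d_{\rm TV}(\hat P,\ p(x_1,\ldots,x_n|\mathcal F_n))\le\epsilon$.

Appendix A contains the proof. The algorithm does not need to know the numbers $J_r$. In part 3 it feeds back its own random decisions, so the guarantee accounts for error propagation.

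A spread of order $\sqrt n$ gives cost $\exp(O(n^{3/4}))$. The next result shows that the hypotheses of Theorem 1 allow nothing better.

*Theorem 2:* There is a constant $C_0$ with the following property. Let $K$ be a sufficiently large integer and $n=3K^4$. Suppose an algorithm accesses the channel only through channel calls and achieves part 3 of Theorem 1, with $\epsilon=1/4$, on every binary channel having $(n,e^{-K})$-spread $C_0\sqrt n$. Then its worst-case number of calls is at least $2^{(n/3)^{3/4}-1}$.

The construction is in Appendix B.

## III. Application to Channel Equalization

### A. Linear Channels

Let $\mathcal S\subset\mathbb R$ and

$$y_k=\sum_{j=0}^Lh_jx_{k-j}+z_k,\tag{6}$$

where the $z_k$ are independent standard normal variables. The taps, and hence the SNR, are arbitrary.

We also allow scattered pilots of density $\rho\in[0,1)$. The $u_k$ are then independent Bernoulli($\rho$) variables, and the output includes $x_k$ whenever $u_k=1$. The ordinary channel is the case $\rho=0$.

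We use two moment inequalities, valid for $q\ge2$. For a smooth function of a standard Gaussian vector [22],

$$\|f-Ef\|_q\le2\sqrt q\,\big\|\,|\nabla f|\,\big\|_q.\tag{7}$$

For martingale differences $d_k$ [24],

$$\Big\|\sum_kd_k\Big\|_q^2\le(q-1)\sum_k\|d_k\|_q^2.\tag{8}$$

*Proposition 1:* For $\eta\le e^{-2}$, every channel (6) has $(n,\eta)$-spread $C\sqrt n\,\ln^{3/2}(1/\eta)$.

*Proof:* Fix $t\le n$ and let $H$ be the $t\times t$ lower triangular convolution matrix. Up to an additive constant, $\ln Z_{0,t}$ equals

$$F=\ln\sum_e\exp\big(-\tfrac12|He+z|^2\big).$$

The sum is over vectors $e$ that vanish at the pilots and satisfy $x-e\in\mathcal S^t$. Let $F_k$ be the same expression with the further restriction $e_k=0$. Then $F_k$ does not depend on $(x_k,u_k)$, and

$$F-F_k=-\ln p(x_k|\mathcal F_t)\ge0.$$

The transmitted symbol has posterior probability below $e^{-s}$ with probability at most $Me^{-s}$. Hence $\|F-F_k\|_q\le q+\ln M$.

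Let $\phi=E_zF$, and reveal the pairs $(x_k,u_k)$ one at a time. The $k$th martingale difference of $\phi$ is unchanged when $F$ is replaced by $F-F_k$. Its norm is therefore at most $2(q+\ln M)$, and (8) gives

$$\|\phi-E\phi\|_q\le2\sqrt{qt}\,(q+\ln M).$$

Next, $\nabla_zF=-E[z|\mathcal F_t]$, and $\|\,|z|\,\|_q\le\sqrt{t+q}$. Apply (7) conditionally on $(x,u)$, and then Jensen's inequality, to obtain

$$\|F-\phi\|_q\le2\sqrt{q(t+q)}.\tag{9}$$

The same bound holds for the fluctuation of $\ln\Lambda_{0,t}=-|z|^2/2+\text{const}$. Markov's inequality with $q=\ln(1/\eta)$ completes the proof. ∎

*Theorem 3:* For every channel (6), every $n\ge2$, and every $0<\epsilon<1$, the three conclusions of Theorem 1 are achieved with at most

$$(L+1)\exp\big(C[n\ln(n/\epsilon)]^{3/4}\big)\tag{10}$$

operations. Within the same bound, one can decide every $x_k$, $1\le k\le n$, with error probability at most $\epsilon$ above that of the maximum a posteriori (MAP) rule based on $\mathcal F_n$.

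*Proof:* A channel call costs $O(L+1)$ operations, so the first claim follows from Theorem 1 and Proposition 1.

For the second, draw $\lceil16/\epsilon^2\rceil$ independent sequences at accuracy $\epsilon/4$, and choose the most frequent symbol at each position. In maximum norm, the expected distance between the empirical frequencies and the posterior marginal is at most $\epsilon/2$. The excess error probability is at most twice this distance. ∎

The exponent in (10) is $o(n)$ whenever $\ln(1/\epsilon)=o(n^{1/3})$. The next two subsections compare the algorithm with receivers that have unlimited delay. In both, $L\ge2$ and $0<\epsilon\le1/2$.

### B. Partial Likelihood and the Information Rate

*Corollary 1:* For every channel (6) without pilots, there is a conditional probability model with decision delay $O(L/\epsilon)$ that uses

$$\exp\big(C[(L/\epsilon)\ln(L/\epsilon)]^{3/4}\big)\tag{11}$$

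operations per symbol and has expected ARE at most $\epsilon$ per symbol. The ARE is measured against the true conditional pmf given the earlier symbols and the *entire* output sequence. Within the bound (11), one can also estimate the information rate for uniform inputs to within $2\epsilon$, with probability at least $3/4$.

*Proof:* Put

$$g_d=H(x_1|x_{\le0},y_1,\ldots,y_d)-H(x_1|x_{\le0},y_1,y_2,\ldots).$$

This sequence is nonincreasing. By stationarity and the chain rule,

$$\sum_{d=1}^ng_d=I(x_1,\ldots,x_n;\,y_{>n}\,|\,\mathcal F_n)\le L\ln M,$$

because $y_{>n}$ depends on the history only through its last $L$ symbols. Thus $g_n\le\epsilon/2$ for $n=\lceil2L\ln M/\epsilon\rceil$.

Let $\beta=\epsilon/(12M)$ and $p=p(x_1|\mathcal F_n)$. Compute $\hat p$ at accuracy $\beta^2$, and use the model $\tilde p=(1-\beta)\hat p+\beta/M$. Bounding relative entropy by the $\chi^2$ divergence gives

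$$E\,D(p\|\tilde p)\le\frac M\beta\big(4E\,d_{\rm TV}(p,\hat p)+2\beta^2\big)\le6M\beta=\epsilon/2.$$

The expected ARE per symbol is $g_n+E\,D(p\|\tilde p)\le\epsilon$.

The information rate is $\ln M-H(x_1|x_{\le0},y_1,y_2,\ldots)$, so it lies within $\epsilon$ of $\ln M+E\ln\tilde p(x_1)$. Since $|\ln\tilde p|\le\ln(M/\beta)$, an average over $O(\epsilon^{-2}\ln^2(M/\beta))$ simulated windows estimates this expectation to within $\epsilon$. ∎

Some fixed random seed has ARE no larger than the average over seeds. A deterministic model with the same cost and accuracy therefore exists.

### C. Detection Without Correct Feedback

Let $P^*$ be the symbol error probability of the MAP detector that observes the whole doubly infinite output of (6), without pilots.

*Corollary 2:* Transmit packets of length $n=\lceil\epsilon^{-3}L\ln M\rceil$, each preceded by $L$ known symbols and containing pilots of density $\epsilon$. On every channel (6), the data symbols can be detected with average error probability at most $P^*+2\epsilon$, using

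$$\exp\big(C[\epsilon^{-3}L\ln(L/\epsilon)]^{3/4}\big)$$

operations per packet. The expected fraction of known symbols is at most $2\epsilon$.

*Proof:* We use the side-information argument of [11], [20]. Let $V=(x_{n-L+1},\ldots,x_n)$, and let $f(\rho)=H(V|\mathcal F_n)$ at pilot density $\rho$. Let $\mathcal O_k$ denote the data with any pilot at position $k$ removed. Differentiating in the pilot probabilities gives

$$-f'(\rho)=\sum_{k=1}^nI(V;x_k|\mathcal O_k).$$

Since $0\le f\le L\ln M$, this sum is at most $\epsilon^2n$ for some $\rho\le\epsilon$. By Pinsker's and Jensen's inequalities, revealing $V$ at that density lowers the average MAP error probability by at most $\epsilon$.

Once $V$ and $x_{\le0}$ are known, outputs outside the packet carry no further information about it. The error probability is then at most $P^*$. More pilots cannot hurt, so at density $\epsilon$ the average MAP error on data symbols is at most $P^*+\epsilon$.

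Now apply Theorem 3 at accuracy $\epsilon/2$. The excess error conditional on the data is nonnegative, and a position carries data with probability at least $1/2$. The excess per data symbol is therefore at most $\epsilon$. Finally, $L/n\le\epsilon$. ∎

### D. Nonlinear Channels and Convolutional Codes

Let $y=s(x)+z$, where $s$ is a causal time-invariant map of finite memory and $z$ is as in (6). Given a sequence $x$ and a replacement symbol for each position, let $\delta_k(x)$ be the change in $s(x)$ when only position $k$ is replaced. We say that $s$ has *incremental gain* $A$ if the matrix with columns $\delta_k(x)$ always has operator norm at most $A$.

For example, take a filter $h$ followed by a smooth memoryless nonlinearity $\psi$, as in the experiments of [2]. Taylor's formula and the Schur test show that one may take

$$A=d\,\|\psi'\|_\infty\max_\omega|\hat h(\omega)|+\tfrac12d^2\|\psi''\|_\infty\sum_jh_j^2.$$

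Here $d$ is the diameter of $\mathcal S$, and the suprema are over the convex hull of the filter's range.

*Proposition 2:* For $\eta\le e^{-2}$, the following channels have $(n,\eta)$-spread $C'\sqrt n\ln(1/\eta)$:

1) every channel of incremental gain $A$, with $C'$ depending only on $M$ and $A$;
2) every feedforward binary convolutional encoder followed by a binary symmetric channel, with $C'$ depending only on the number of code bits per step and the crossover probability in $(0,1/2)$.

The proof is in Appendix C. In both cases, Theorem 1 needs $\exp(O(n^{3/4}\ln^{1/2}(n/\epsilon)))$ channel calls for $n\ge2$, whatever the memory.

## IV. Conclusions

Nearly optimal equalization does not require computation exponential in the channel memory. This holds for every linear channel at every SNR, whether performance is measured by partial likelihood, information rate, or symbol error rate. The reason is that a block of symbols contains a bounded amount of information, and a time-invariant channel releases it on the same schedule for every block.

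The guarantees are averages over transmissions on an arbitrary fixed channel, and they require a known initial state. They do not cover the exact posterior of a short terminated or cyclic block. The constants are large, so the sieve is not proposed as a practical receiver. Theorem 2 uses nonlinear channels with a clock. A smaller exponent, or polynomial cost, remains possible for linear channels, but proving it would require more than stationarity and a spread of order $\sqrt n$.

## Appendix A
## Proof of Theorem 1

Set

$$\alpha=\frac{\epsilon}{3n},\qquad b=\lceil\sqrt{n\Delta}\rceil,\qquad B=4\eta^{-4}e^{3\Delta},$$

so that $\eta=\alpha^2/(4Mn^2)$. We first estimate $Q_{0K}$ for $K\ge1$ blocks with $Kb<n$.

### A. Typical Sequences

Fix the covariates and outputs. We define sets $G_{ij}$ of symbol sequences through block $j$ by induction on $j-i$. A longer sequence belongs to $G_{ij}$ if its truncation does.

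Let $G_{ii}$ contain every sequence. For $i<j$, let $G'_{ij}$ consist of the sequences in $G_{i+1,j}\cap G_{i,j-1}$ whose block $i+1$ satisfies

$$|\ln w+\lambda|\le\Delta.\tag{12}$$

Let $Q'_{ij}(v)$ be the contribution to $Q_{ij}(v)$ from continuations of $v$ in $G'_{ij}$. Let $G_{ij}$ consist of the sequences in $G'_{ij}$ whose prefix $v$ through block $i$ satisfies

$$|\ln Q_{ij}(v)+a_{j-i}|\le\Delta,\qquad Q'_{ij}(v)\ge\eta\,Q_{ij}(v).\tag{13}$$

Let $Q^*_{ij}(v)$ be the contribution from continuations in $G_{ij}$, with $Q^*_{ii}=1$. Membership in $G_{ij}$ implies membership for every subwindow. Since (13) does not involve the continuation,

$$Q^*_{ij}(v)>0\ \Longrightarrow\ \eta e^{-a_{j-i}-\Delta}\le Q^*_{ij}(v)\le Q_{ij}(v)\le e^{-a_{j-i}+\Delta}.\tag{14}$$

If the transmitted sequence is not in $G_{0K}$, consider a shortest window for which membership fails. One of three events occurs there: (12) fails, the first condition in (13) fails, or the sequence lies in $G'_{ij}$ while $Q'_{ij}/Q_{ij}<\eta$.

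The first two events each have probability at most $\eta$, by Definition 1 and stationarity. So does the third, because $Q'_{ij}/Q_{ij}$ is the conditional probability of $G'_{ij}$ given $u$, the prefix, and $Y_{i+1},\ldots,Y_j$. There are at most $K^2$ nonempty windows, and hence

$$E[Q^*_{0K}/Q_{0K}]=P(G_{0K})\ge1-3K^2\eta.\tag{15}$$

### B. Accuracy of the Sieve

For the analysis, generate all scores $s_1,\ldots,s_\ell$ for every candidate, including those that are discarded. The score vectors of different candidates are then independent and identically distributed. Discarding candidates only lowers the returned value. By induction using (3), for every schedule and all fixed data,

$$E\,s_r\le Q_{i,i+r}(v),\qquad E\,\mathrm{Sieve}(v,\ell)\le Q_{i,i+\ell}(v).\tag{16}$$

Put $\kappa=(K+1)\eta$, and note that $K\kappa\le1/2$. Say that a call *succeeds* if

$$\mathrm{Sieve}(v,\ell)\ge(1-\kappa)^\ell\,Q^*_{i,i+\ell}(v).$$

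*Lemma 1:* With the schedule $j_r=\lceil J_r\rceil$, every call succeeds with probability at least $1-\eta$, for all fixed data and prefixes.

*Proof:* We use induction on $\ell$. Write $j=i+\ell$ and $Q^*=Q^*_{ij}(v)$. The cases $\ell=0$ and $Q^*=0$ are immediate, so assume that both are positive.

Call $\xi$ *admissible* if it begins a continuation of $v$ in $G_{ij}$. An admissible block satisfies (12), and $Q^*_{i+1,i+r}(v\xi)>0$ for $1\le r\le\ell$. Call a candidate *good* if it is admissible and all its recursive calls succeed. By (14), a good candidate has

$$s_r\ge\tau_r:=\tfrac12\eta\,e^{-\lambda-a_{r-1}-2\Delta},\qquad1\le r\le\ell.$$

We first show that good candidates are retained. Since $Q^*>0$, also $Q^*_{i,i+r}(v)>0$. Equations (4), (14), and (16) give, for a uniformly drawn candidate,

$$P(s_r\ge\tau_r)\le\frac{e^{-a_r+\Delta}}{\tau_r}=\frac2\eta\,e^{3\Delta-J_r}\le\frac e2\,\eta^3Be^{-j_r}.$$

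By Markov's inequality, more than $N_\ell Be^{-j_r}$ candidates reach $\tau_r$ with probability at most $e\eta^3/2$. Thus, except with probability $Ke\eta^3/2\le\eta/2$, no good candidate is discarded in any round.

We next show that the good candidates contribute enough. For each candidate, let

$$V=w(v,\xi)\,Q^*_{i+1,j}(v\xi)\,\mathbf 1\{\text{the candidate is good}\}.$$

The inclusion $G_{ij}\subset G_{i+1,j}$ and the induction hypothesis give $EV\ge(1-K\eta)Q^*\ge Q^*/2$. By (12) and (14),

$$0\le V\le e^{-\lambda-a_{\ell-1}+2\Delta}\le\eta^{-1}e^{J_\ell+3\Delta}Q^*.$$

The average $\bar V$ of the $N_\ell$ independent copies therefore satisfies

$$\frac{\operatorname{Var}\bar V}{(EV)^2}\le\frac{2e^{J_\ell+3\Delta}}{\eta N_\ell}\le\frac{\eta^3}2.$$

By Chebyshev's inequality, $\bar V\ge(1-\eta)EV$ except with probability $\eta/2$.

Outside the two exceptional events, the returned value is at least

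$$(1-\kappa)^{\ell-1}\bar V\ge(1-\kappa)^{\ell-1}(1-\eta)(1-K\eta)Q^*\ge(1-\kappa)^\ell Q^*.\qquad∎$$

### C. Choice of the Schedule

The number of schedules is at most $2^{K+\lceil b\ln M\rceil}\le2^{nM}$. Let $R=1+\lceil nM/\alpha\rceil$. For each schedule, run $\mathrm{Sieve}(v,K)$ independently $R$ times and take the minimum. Let $\hat Q(v)$ be the maximum of these minima.

If $Q_{0K}(v)=0$, then $\hat Q(v)=0$ by (16). Otherwise, (16) and Markov's inequality give $P(\hat Q>tQ_{0K})\le2^{nM}t^{-R}$ for all fixed data. Since $(1+\alpha)^{1/\alpha}\ge2$,

$$E(\hat Q/Q_{0K}-1)_+\le\alpha+\frac{2^{nM}(1+\alpha)^{1-R}}{R-1}\le2\alpha.$$

For the schedule of Lemma 1, all $R$ runs succeed with conditional probability at least $1-R\eta$. At the transmitted prefix, (15) then gives

$$E(1-\hat Q/Q_{0K})_+\le R\eta+K\kappa+3K^2\eta\le(R+5K^2)\eta\le\alpha.$$

Combining the two bounds,

$$E|\hat Q/Q_{0K}-1|\le3\alpha=\epsilon/n.\tag{17}$$

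### D. The Three Outputs and Their Cost

Consider a window of length $t\le n$. Write $t=b_0+Kb$ with $1\le b_0\le b$, and place the $K$ blocks after the first $b_0$ symbols. If $K=0$, compute everything by enumeration. Otherwise, for $v\in\mathcal S^{b_0}$ appended to the known past, put

$$\zeta(v)=M^{-b_0}\Lambda_{0,b_0}(v)\,Q_{0K}(v).$$

Define $\hat\zeta(v)$ in the same way using $\hat Q(v)$. Then $\sum_v\zeta(v)=Z_{0,t}$, and $\zeta(v)/Z_{0,t}$ is the posterior probability of $v$. Consequently, (17) states that

$$E\,\frac{\sum_v|\hat\zeta(v)-\zeta(v)|}{Z_{0,t}}\le\frac\epsilon n.\tag{18}$$

Taking $\hat Z=\sum_v\hat\zeta(v)$ proves part 1.

Normalize $\hat\zeta$, using the uniform pmf if it vanishes. Its total variation distance from the posterior of $v$ is at most the ratio in (18). Taking the marginal of the first symbol proves part 2, with accuracy $\epsilon/n$, for every $t\le n$.

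For part 3, sample the factors of (1) in order, using part 2 on the remaining window with fresh randomness. Couple this procedure to an exact posterior sampler, maximally at each step until the first disagreement. The probability of a first disagreement at step $k$ is at most the expected error at a prefix drawn from the exact posterior. By stationarity, this is at most $\epsilon/n$. Summing over $k$ proves part 3.

Finally, $\Delta\ge\ln(1/\eta)$ gives $\ln B=O(\Delta)$ and $\ln R\le\Delta$. When $K\ge1$, (5) shows that the logarithm of the total cost is

$$O(b\ln M+K\Delta+\ln n)=O(\sqrt{n\Delta}).$$

This includes all prefixes, schedules, repetitions, and sorting. Enumeration when $K=0$ satisfies the same bound. ∎

## Appendix B
## Proof of Theorem 2

Let $\mu=K^3$ and $P=\mu K$, so that $n=3P$. The sets

$$\mathcal A_c=\{k\in[c\mu,\ c\mu+P):k\equiv c\pmod K\},\qquad c\in\mathbb Z,$$

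partition the integers. Each has $\mu$ elements, and $\mathcal A_{c+K}=\mathcal A_c+P$.

Given a permutation $f$ of $\{0,1\}^\mu$, let the outputs on $\mathcal A_{c+K}$ be $f(x_{\mathcal A_c})$, without noise. Shift the whole pattern by a uniform phase modulo $P$, and let $u_k$ report the position within the period. This is a causal channel of the form in Section II-A. One evaluation of $f$ answers a channel call, and $\Lambda_{0,t}=1$ at the transmitted sequence. We choose $f$ uniformly at random.

*The spread.* In the coordinates of the pattern, consider a window $(s,s+t]$ with $t\le n$. Let $\alpha_c$ count the elements of $\mathcal A_c$ after $s$, and let $\beta_c$ count those of $\mathcal A_{c+K}$ up to $s+t$. Put $m_c=\min(\alpha_c,\beta_c)$. At most $3K$ of the $m_c$ are nonzero, and $Z$ is a product of factors $Z_c$ over these indices. Each $Z_c$ is the fraction of completions of $\alpha_c$ unknown input bits that reproduce $\beta_c$ observed output bits.

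Always $Z_c\ge2^{-\alpha_c}$. Since $Z_c$ is the conditional probability of the observed pattern, $P(Z_c<\delta2^{-\beta_c})\le\delta$ for any $\delta\in(0,1)$. Averaging over $f$ gives $EZ_c\le2^{-\alpha_c}+2^{-\beta_c}$. Hence

$$P\big(|\log_2Z_c+m_c|>\log_2(2/\delta)\big)\le2\delta.$$

Take $\delta=e^{-K}/(600Kn)$. A union bound over $c$ and $t$, followed by Markov's inequality over $f$, gives the following for at least $99\%$ of permutations. With probability at least $1-e^{-K}$, for all $t\le n$,

$$-\log_2Z=\sum_cm_c+O(K^2).\tag{19}$$

Now $m_c=\psi(c\mu+P-s)+O(1)$, where

$$\psi(r)=\max\{0,\ \min(r/K,\ (t-r)/K,\ \mu)\}.$$

Both $m_c$ and this value of $\psi$ vanish unless $c\mu+P\in(s,s+t]$. The derivative of $\psi$ has total variation at most $4/K$. The trapezoid rule with step $\mu$ therefore gives

$$\sum_cm_c=\frac1\mu\int\psi+O(\mu/K+K).$$

The integral does not depend on the phase, and the error is $O(K^2)$. Since $0\le-\log_2Z\le n$, the exceptional event in (19) changes the mean by only $O(ne^{-K})$. These channels thus have $(n,e^{-K})$-spread $O(K^2)=O(\sqrt n)$.

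*The number of calls.* A window of length $3P$ contains some pair $\mathcal A_c,\mathcal A_{c+K}$ entirely. The posterior determines $x_{\mathcal A_c}$ exactly. On each of the channels just obtained, the assumed algorithm recovers this block with probability at least $3/4$.

Given $f(x^*)$ for a uniform $x^*$, place it on $\mathcal A_{c+K}$ and simulate the remaining data with at most $n$ evaluations of $f$. An algorithm making $T$ channel calls then inverts a random permutation with $T+n$ queries and success probability above $0.7$.

Until a query finds $x^*$, it remains uniform among the unqueried points. The success probability is therefore at most $(T+n+1)/2^\mu$. For large $K$, this forces $T\ge2^{\mu-1}$. ∎

## Appendix C
## Proof of Proposition 2

We use the following consequence of [19, Th. 1]. Let $\phi$ be a function of independent variables, and let $\inf_k$ denote the infimum over the $k$th variable. If $\sum_k(\phi-\inf_k\phi)^2\le\nu$ everywhere, then

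$$P(|\phi-E\phi|\ge a\sqrt\nu)\le2\exp\Big(-\frac{a^2}{2+2a/3}\Big).\tag{20}$$

The bound on individual differences needed for the lower tail holds because each is at most $\sqrt\nu$.

For part 1, restrict all output vectors to times $1,\ldots,t$. Up to a constant,

$$\ln Z_{0,t}=\ln\sum_{x'}e^{-|r|^2/2},\qquad r=s(x)-s(x')+z,$$

where $x'$ agrees with $x$ at times $k\le0$. Let $\langle\cdot\rangle$ denote the posterior average over $x'$, and put $\phi(x)=E_z\ln Z_{0,t}$. The bound (9) holds as before, so it remains to control $\phi$.

Fix $x$. For each $k$, choose the replacement of $x_k$ that minimizes $\phi$. This replacement changes $r$ by

$$e_k=\delta_k(x)-\delta_k(x')\mathbf 1\{k\le0\}.$$

By Jensen's inequality,

$$0\le\phi-\inf\nolimits_k\phi\le E_z\big\langle|r^Te_k|+\tfrac12|e_k|^2\big\rangle.$$

The matrix with columns $e_k$ has $t$ rows and norm at most $2A$. Thus $\sum_k(r^Te_k)^2\le4A^2|r|^2$ and $\sum_k|e_k|^4\le16A^4t$.

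The posterior has entropy at most $t\ln M$, and the term $x'=x$ has $r=z$. It follows that $\langle|r|^2\rangle\le|z|^2+2t\ln M$. Therefore

$$\sum_k(\phi-\inf\nolimits_k\phi)^2\le8A^2t\,(1+2\ln M+A^2).$$

Equations (9) and (20) give the claimed spread for $\ln Z_{0,t}$. The term $\ln\Lambda_{0,t}$ is treated as in Proposition 1.

For part 2, linearity of the encoder shows that both $Z_{0,t}$ and $\Lambda_{0,t}$ depend only on the noise bits. If the crossover probability is $p$, flipping one bit changes either logarithm by at most $\ln((1-p)/p)$. Hence (20) applies with $\nu=O(t)$. ∎

## References

[1] K. Abend and B. D. Fritchman, "Statistical detection for communication channels with intersymbol interference," *Proc. IEEE*, vol. 58, 1970.

[2] T. Adalı, X. Liu, and M. K. Sönmez, "Conditional distribution learning with neural networks and its application to channel equalization," *IEEE Trans. Signal Processing*, vol. 45, 1997.

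[3] J. B. Anderson and S. Mohan, "Sequential coding algorithms: A survey and cost analysis," *IEEE Trans. Commun.*, vol. 32, 1984.

[4] D. M. Arnold, H.-A. Loeliger, P. O. Vontobel, A. Kavčić, and W. Zeng, "Simulation-based computation of information rates for channels with memory," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] A. Backurs and C. Tzamos, "Improving Viterbi is hard: Better runtimes imply faster clique algorithms," in *Proc. Int. Conf. Machine Learning*, 2017.

[6] L. R. Bahl, J. Cocke, F. Jelinek, and J. Raviv, "Optimal decoding of linear codes for minimizing symbol error rate," *IEEE Trans. Inform. Theory*, vol. 20, 1974.

[7] Y. Carmon and S. Shamai, "Lower bounds and approximations for the information rate of the ISI channel," arXiv:1401.1480, 2014.

[8] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

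[9] S. Chen, B. Mulgrew, and S. McLaughlin, "Adaptive Bayesian equalizer with decision feedback," *IEEE Trans. Signal Processing*, vol. 41, 1993.

[10] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

[11] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," *Probab. Theory Relat. Fields*, vol. 181, 2021.

[12] N. Farsad and A. Goldsmith, "Neural network detection of data sequences in communication systems," arXiv:1802.02046, 2018.

[13] G. D. Forney, Jr., "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[14] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoret. Comput. Sci.*, vol. 43, 1986.

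[15] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. Int. Conf. Machine Learning*, 2013.

[16] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[17] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624, 2022.

[18] M. Lin, R. Chen, and J. S. Liu, "Lookahead strategies for sequential Monte Carlo," *Statist. Sci.*, vol. 28, 2013.

[19] A. Maurer, "Concentration inequalities for functions of independent variables," *Random Structures Algorithms*, vol. 29, 2006.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[21] C. A. Naesseth, F. Lindsten, and T. B. Schön, "Nested sequential Monte Carlo methods," in *Proc. Int. Conf. Machine Learning*, 2015.

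[22] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Berlin: Springer, 1986.

[23] D. Plabst *et al.*, "Neural network-based successive interference cancellation for non-linear bandlimited channels," arXiv:2401.09217, 2024.

[24] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[25] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," arXiv:2210.06019, 2022.

[26] S. Verdú, "Computational complexity of optimum multiuser detection," *Algorithmica*, vol. 4, 1989.

[27] F. Xiong, A. Zerik, and E. Shwedyk, "Sequential sequence estimation for channels with intersymbol interference of finite or infinite length," *IEEE Trans. Commun.*, vol. 38, 1990.
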